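# The Threshold of the Hessian Condition for Submodular Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rebeschini and Karbasi proved that the Gibbs sampler for a discrete point process $\mu(S)\propto e^{f(S)}$ is fast mixing when a weighted norm $\gamma(f)$ of the discrete Hessian of $f$ is bounded by a constant below $1$. We determine how far this condition can be relaxed for submodular functions. Repulsive pair interactions suggest that the right constant is $e$. We show that it is $1$, and that submodularity gains exactly a term of order $1/\log D$, where $D$ is the number of nonzero entries per row of the Hessian. If $\gamma(f)\le 1+c/\log D$, the relaxation time is $O(\log D)$ sweeps, whatever the size $n$ of the ground set. At $1+C/\log D$, sampling and inference are NP-hard, even for monotone $f$. Without a degree bound, sampling under $\gamma(f)\le1+\varepsilon$ takes $\exp(ne^{-\Theta(1/\varepsilon)})$ evaluations of $f$, up to polynomial factors. This lower bound is unconditional, and the upper bound is attained by the Gibbs sampler.

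**Keywords:** Discrete point processes, submodular functions, Hessian of set functions, spectral gap, query complexity, computational thresholds

## 1. Introduction

Many models of diversity and coverage are distributions on the subsets of a finite set $V$, $|V|=n$, of the form
$$\mu(S)=\frac1Z\,e^{f(S)},\qquad S\subseteq V,$$
where we have absorbed the inverse temperature into $f$. Write $\Delta_if(S):=f(S\cup\{i\})-f(S)$. The function $f$ is *monotone* if all $\Delta_if\ge0$, and *submodular* if $\Delta_j\Delta_if(S)\le0$ for all distinct $i,j\notin S$. Submodularity alone does not make $Z$ tractable (Iyer and Bilmes, 2015), so guarantees for inference need a quantitative hypothesis. Rebeschini and Karbasi (2015) gave one in terms of the Hessian. Put $M_{ii}:=0$ and
$$M_{ij}:=\max_{S\not\ni i,j}|\Delta_j\Delta_if(S)|,\qquad \alpha:=\max_i\max_{S\not\ni i}e^{-\Delta_if(S)},\qquad \gamma(f):=\alpha\|M\|_\infty ,$$
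where $\|M\|_\infty$ is the largest row sum. Using Dobrushin's criterion, they showed that the Gibbs sampler mixes in $O(\log n)$ sweeps if $\gamma(f)$ is bounded by a constant below $1$.

There is reason to expect that submodularity allows a larger constant. The complement $V\setminus S$ is then a repulsive lattice gas of activity at most $\alpha$, and for repulsive *pair* interactions Dobrushin's bound is off by a factor $e$. The hard-core model of degree $D$ is tractable up to activity about $e/D$ (Weitz, 2006). The hardness results for antiferromagnetic two-spin systems begin at the same constant (Sly, 2010; Sly and Sun, 2014), and it appears again in the continuum (Michelen and Perkins, 2023).

For higher-order interactions, further sufficient conditions are due to Gotovos et al. (2015), Anari et al. (2024) and Helmuth et al. (2025). The closest to our work is the spectral gap criterion of Chen et al. (2025), which Göbel et al. (2026) derive from a Bochner identity. In terms of $\gamma(f)$ alone it also stops at $1$. To our knowledge, the best constant was only known to lie between $1$ and $e$.

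In this paper we show that the constant $1$ cannot be improved by any algorithm, and we find the order of the correction to it. Section 2 states the results. Both directions rest on a classical fact: a function of two variables with bounded pure second derivatives can have a large mixed derivative (de Leeuw and Mirkil, 1964), but this derivative grows only logarithmically across scales. In Section 3 we use the first half of this fact to build hard instances. In Section 4 we use the second half to prove a spectral gap above $\gamma(f)=1$. Proofs are in Appendix A (lower bounds) and Appendix B (upper bounds).

**Notation.** We write $T+i$ and $T-i$ for $T\cup\{i\}$ and $T\setminus\{i\}$, and $x_+:=\max\{x,0\}$. Sums over $i,j$ run over ordered pairs of distinct elements. Constants in $O(\cdot)$ are absolute, and $n\ge2$. We say that $f$ has *degree* at most $D$ if each row of $M$ has at most $D$ nonzero entries. One step of the Gibbs sampler resamples a uniformly chosen element given the others, and a sweep is $n$ steps. If $\xi$ is the second largest eigenvalue of one step, the relaxation time in sweeps is $t_{\rm rel}:=1/(n(1-\xi))$.

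## 2. The threshold for sampling and inference

Given a precision parameter $L$, we consider three tasks.

- *Sampling:* output a set whose law is within total variation distance $1/4$ of $\mu$.
- *Counting:* estimate $\log Z$ within $n/L$, with probability at least $3/4$.
- *Marginalization:* given $i$, estimate $\mu(\{S:S\ni i\})$ within $1/L$, with probability at least $3/4$.

A function of bounded degree can be given explicitly by the tables of its marginal gains. For fixed $\varepsilon$, the table entries in part (a) below come from a fixed finite set of computable numbers.

**Theorem 1 (Hardness above the Hessian condition).** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $L:=e^{C/\varepsilon}$, and consider monotone submodular functions with $\gamma(f)\le1+\varepsilon$.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, none of the three tasks has a randomized polynomial-time algorithm, even for explicitly given functions of degree at most $L$.*

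*(b) For $n\ge L$, any randomized algorithm that solves one of the tasks from evaluations of $f$ needs at least $\exp(n/L)$ evaluations in the worst case.*

The exponential dependence of $L$ on $1/\varepsilon$ is necessary in both parts.

**Theorem 2 (Relaxation above the Hessian condition).** *There are absolute constants $c,C>0$ such that the following holds for every submodular $f$.*

*(a) If $f$ has degree at most $D$, where $D\ge2$, and $\gamma(f)\le1+c/\log D$, then $t_{\rm rel}\le C\log D$.*

*(b) If $\gamma(f)\le1+\varepsilon$ with $0<\varepsilon\le c$, then $t_{\rm rel}\le Cn\exp(ne^{-c/\varepsilon})$.*

The gain in Theorem 2 is due to submodularity. Without it, hardness starts polynomially close to $1$.

**Proposition 3 (General set functions).** *For small $\varepsilon$, consider monotone functions with $\gamma(f)\le1+\varepsilon$, not necessarily submodular. Sampling is hard in the sense of Theorem 1(a) at degree $O(\varepsilon^{-5})$. It needs $\exp(\Omega(\varepsilon^5n))$ evaluations once $\varepsilon^5n$ exceeds an absolute constant.*

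**Remark 4 (On mixing times).** Theorem 2 bounds the relaxation time, and we do not claim mixing in $O(\log n)$ sweeps. If $\alpha\le1$, then $\mu(V)\ge2^{-n}$, so the chain started at $V$ solves the sampling task in $O(n\,t_{\rm rel})$ sweeps. If $\alpha>1$, Dobrushin's condition holds (Appendix B). In both cases $O(n^3)\exp(ne^{-c/\varepsilon})$ evaluations suffice, against the lower bound $\exp(ne^{-C/\varepsilon})$.

**Remark 5 (On the critical window).** Taking $D=n$ shows that sampling is polynomial for $\gamma(f)\le1+c/\log n$. For fixed $a\in(0,1)$ and large $n$, it needs $\exp(n^{1-a})$ evaluations at $1+C/(a\log n)$. For comparison, at relative distance $\varepsilon$ above the hard-core threshold on graphs of fixed degree, the Gibbs sampler takes time $\exp(\Theta(n\varepsilon^2))\,\mathrm{poly}(n)$ (Ju et al., 2026).

**Remark 6 (On the refined criterion).** For submodular functions, Rebeschini and Karbasi also allow $M_{ij}$ to be replaced by the smaller quantity $1-e^{-M_{ij}}$. Theorem 1 shows, a fortiori, that the constant $1$ is optimal there too. We prove Theorem 2 only for $\gamma(f)$.

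## 3. Hard submodular point processes

We build a two-phase gadget with $\gamma$ close to $1$, and then couple many copies weakly. Phase gadgets are a standard route to hardness (Sly, 2010), and mean-field ones are used by Galanis et al. (2024). The difficulty here lies in the gadget itself. Informally, a pair interaction between two blocks lowers their density to about $\alpha/e$ before it breaks the symmetry between them. Our interaction is switched on only near the typical density, which therefore stays close to $\alpha$.

Fix a nondecreasing piecewise polynomial $C^2$ function $\zeta$, with rational coefficients, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For a large integer $q$, set
$$\eta:=1/q,\qquad\rho:=e^{-2q},\qquad K:=\lceil e^{5q}\rceil,\qquad N:=qK,\qquad\Lambda:=K\eta\rho^2,\qquad\kappa:=\frac{6\log(N+1)}{\Lambda}.$$
Then $\kappa\to0$ as $q\to\infty$. For $x\in[-1,q-1]$, let $J(x)$ be $q$ times the relative entropy of $\mathrm{Bernoulli}(\eta(1+x))$ with respect to $\mathrm{Bernoulli}(\eta)$. Define
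$$h(x):=(1-\zeta(q|x|))\big(x^2/2-J(x)\big),\qquad \chi(r):=(1+\eta)\,\zeta\big(\eta\log(1/r)\big),$$
$$\Psi(x,y):=h(x)+h(y)+\chi\big(\sqrt{x^2+y^2}\big)\,xy,\qquad \Phi(x,y):=J(x)+J(y)+\Psi(x,y),$$
with $\chi(0):=1+\eta$. Let $\Phi_*$ be the minimum of $\Phi$ on $[-1,q-1]^2$.

**Lemma 7 (The gadget).** *For large $q$ the following hold.*

*(i) The derivatives $\Psi_x,\Psi_y,\Psi_{xx},\Psi_{yy}$ are $O(\eta)$, and $\Psi_{xy}=\chi+O(\eta)$.*

*(ii) There is $t\in K^{-1}\mathbb Z\cap[\rho/2,2\eta]$ with $\Phi(t,-t)=\Phi(-t,t)\le\Phi_*+1/K$.*

Let $V$ be the disjoint union of blocks $A_1,B_1,\dots,A_m,B_m$, each of size $N$. For $S\subseteq V$, put $T:=V\setminus S$ and
$$x_v:=\frac{|T\cap A_v|}K-1,\qquad y_v:=\frac{|T\cap B_v|}K-1,$$
$$w_v:=x_v+y_v,\qquad s_v:=\operatorname{sign}(x_v-y_v)\,\zeta\big(2|x_v-y_v|/\rho\big).$$
We call $z:=(x_v,y_v)_{v\le m}$ the *profile* of $S$. The number $s_v\in[-1,1]$ records the phase of gadget $v$.

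A *coupling* is a pair $(G,\Gamma)$ with the following properties:

- $\Gamma$ is a symmetric nonnegative $m\times m$ matrix with row sums at most $1$;
- $G$ is a $C^2$ function on $[-1,1]^m$ with $|\partial_vG|\le1$ and $|\partial_u\partial_vG|\le\Gamma_{uv}$ for all $u,v$;
- the minimum $G_*$ of $G$ is attained on $\{-1,1\}^m$.

Given a coupling, define
$$W(z):=\sum_v\Psi(x_v,y_v)+\eta\rho^2G(s)+\frac{C_0\eta}2\,w^{\mathsf T}(\mathrm{Id}+\Gamma)w,$$
$$f(S):=|T|\log\eta+|S|\log(1-\eta)-KW(z).\tag{1}$$
Here $C_0$ is a large absolute integer. The quadratic term restores submodularity after a small perturbation, a device also used by Vondrák (2013).

**Lemma 8 (Embedding a coupling).** *For large $q$, the function (1) is monotone and submodular, with*
$$\alpha\le\eta(1+O(\eta)),\qquad\|M\|_\infty\le q(1+O(\eta)).\tag{2}$$
*If $i,j$ lie in distinct gadgets $u,v$ with $\Gamma_{uv}=0$, then $M_{ij}=0$. Moreover,*
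$$\big|\log Z+Km\Phi_*+\Lambda G_*\big|\le\tfrac12\kappa\Lambda m,\qquad\mu\big(G(s)\ge G_*+\kappa m\big)\le e^{-m}.\tag{3}$$

Thus $\gamma(f)\le1+O(\eta)$, and yet inference approximately minimizes an arbitrary coupling. Theorem 1 follows by taking $G$ to be a cut function, or a function with a hidden minimizer.

## 4. Spectral gap and the Hessian across scales

Let $f$ be submodular with $\alpha\|M\|_\infty\le1+\varepsilon$, where $0\le\varepsilon\le1$. The complement $T=V\setminus S$ has law
$$\nu(T)\propto\alpha^{|T|}e^{-U(T)},\qquad U(T):=|T|\log\alpha-f(V\setminus T).$$
For distinct $i,j\notin T$, the derivatives $u_i:=\Delta_iU$ and $H_{ij}:=\Delta_j\Delta_iU$ satisfy
$$u_i(T)\ge0,\qquad0\le H_{ij}(T)\le M_{ij}.\tag{4}$$
We keep $\alpha$ and $M$ fixed, and allow $U$ to be any function satisfying (4), with $\nu$ defined accordingly. Let $\lambda(U)$ be the largest constant such that, for all $\phi:2^V\to\mathbb R$,
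$$\lambda(U)\operatorname{Var}_\nu\phi\le\mathcal E(\phi):=\sum_X\nu(X)\sum_{i\in X}\big(\phi(X)-\phi(X-i)\big)^2 .$$

Put $\bar M_{ij}:=\min\{M_{ij},1\}$. Let $T^t$ be obtained from $T$ by deleting each element independently with probability $t$. For an integer $k\ge1$, call $U$ *$k$-stable* if
$$\mathbf E\,H_{ij}(T^t)\ge\tfrac12H_{ij}(T)-\tfrac1{128}\bar M_{ij}\qquad\text{for all }T,\ \text{distinct } i,j\notin T,\ 0\le t\le2^{-k}.$$
The following deterministic inequality is the main step. It loses a constant for each of the $k$ dyadic scales between $2^{-k}$ and $1$.

**Lemma 9 (The Hessian across scales).** *Let $U$ satisfy (4) and be $k$-stable. Let $X\subseteq V$ and $b\in\mathbb R^X$, with $b_i=0$ whenever $u_i(X-i)>\log2$. Then, with all sums over $X$,*
$$\sum_{i,j}H_{ij}(X-i-j)\,b_i^2\le2\sum_iu_i(X-i)\,b_i^2+(k+577)\sum_{i,j}\bar M_{ij}(b_i+b_j)^2+\frac1{32}\sum_{i,j}\bar M_{ij}b_i^2 .$$

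We combine it with the Bochner identity of Boudou et al. (2006) and Kondratiev et al. (2013). The usual argument discards several nonnegative terms and gives $\lambda(U)\ge1-\gamma(f)$. Lemma 9 shows that these terms cannot all be small.

**Lemma 10 (Spectral gap).** *There is an absolute constant $c_0>0$ such that $\lambda(U)\ge c_0/k-\varepsilon$ for every $k$-stable $U$ satisfying (4).*

A function of degree $D$ is $O(\log D)$-stable, which gives Theorem 2(a). For part (b) we approximate a general $U$ by a stable one.

## Appendix A. Lower bounds, proofs

**Proof of Lemma 7.** (i) We have $J(0)=J'(0)=0$ and
$$J''(x)=\frac1{1+x}+\frac1{q-1-x}.$$
Hence on $|x|\le2\eta$ the function $x^2/2-J(x)$ and its first two derivatives are $O(\eta^3)$, $O(\eta^2)$ and $O(\eta)$. Since $h$ vanishes outside this interval, $h'$ and $h''$ are $O(\eta)$.

Let $r=\sqrt{x^2+y^2}$. Both $r\chi'(r)$ and $r^2\chi''(r)$ are $O(\eta)$. So in the second derivatives of $\chi(r)xy$, every term in which $\chi$ is differentiated is $O(\eta)$. The only other term is $\chi$ itself, in the mixed derivative. The first derivatives are $O(e^{-q})$, because $\chi(r)=0$ for $r\ge e^{-q}$.

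(ii) At each point $J+h$ is a convex combination of $J$ and $x^2/2$, and it equals $x^2/2$ on $[-\eta,\eta]$. Hence $\Phi\ge0$ for $r\ge e^{-q}$. For $r\le e^{-q}$,
$$\Phi(x,y)=r^2/2+\chi(r)xy\ge(1-\chi(r))\,r^2/2,$$
with equality if $y=-x$. The right side equals $-\eta r^2/2$ on $[0,\rho]$, so its minimum is negative and is attained at some $r_*\in[\rho,e^{-q}]$. Thus $\Phi_*=\Phi(r_*/\sqrt2,-r_*/\sqrt2)$.

Let $t$ be $r_*/\sqrt2$ rounded up to a multiple of $1/K$. The claim follows because $\Phi$ is symmetric and its gradient is $O(\eta)$ on $[-2\eta,2\eta]^2$. ∎

**Proof of Lemma 8.** Consider a second derivative with respect to a coordinate of gadget $u$ and a coordinate of gadget $v$. For the term $\eta\rho^2G(s)$, the chain rule bounds it in absolute value by $O(\eta)(\mathrm{Id}+\Gamma)_{uv}$. For the quadratic term it equals $C_0\eta(\mathrm{Id}+\Gamma)_{uv}$.

Choose $C_0$ to dominate the former bound together with the errors in Lemma 7(i). Then each second derivative of $W$ lies in $[0,2C_0\eta(\mathrm{Id}+\Gamma)_{uv}]$, except that $\partial_{x_v}\partial_{y_v}W$ has an additional term $\chi\in[0,1+\eta]$.

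The quantity $-\Delta_j\Delta_if$ is $1/K$ times an average of the second derivative of $W$ in the coordinates of the blocks containing $i$ and $j$. Hence $f$ is submodular, $M$ has the stated zeros, and
$$\|M\|_\infty\le\frac NK(1+\eta+8C_0\eta).$$

Every first derivative of $W$ is at least $-O(\eta)$. For the quadratic term this holds because $w_v\ge-2$. Therefore $\Delta_if\ge\log(q-1)-O(\eta)>0$, which gives monotonicity and (2).

Put $\ell:=\log(N+1)$. By the standard entropy bounds for binomial probabilities, the sum of $e^{f(S)}$ over the sets with profile $z$ lies between $e^{-2m\ell-K\mathcal F(z)}$ and $e^{-K\mathcal F(z)}$, where
$$\mathcal F(z):=\sum_v\Phi(x_v,y_v)+\eta\rho^2G(s)+\frac{C_0\eta}2w^{\mathsf T}(\mathrm{Id}+\Gamma)w .$$
The matrix $\mathrm{Id}+\Gamma$ is positive semidefinite, so $K\mathcal F(z)\ge Km\Phi_*+\Lambda G(s)$. There are $e^{2m\ell}$ profiles. Hence, for $a\ge0$,
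$$\sum_{S:\,G(s)\ge G_*+a}e^{f(S)}\le\exp\big(2m\ell-Km\Phi_*-\Lambda G_*-\Lambda a\big).$$

Let $\sigma\in\{-1,1\}^m$ minimize $G$, and take $(x_v,y_v)=\sigma_v(t,-t)$ with $t$ from Lemma 7(ii). This profile has $w=0$ and $s=\sigma$, so
$$Z\ge\exp\big(-3m\ell-Km\Phi_*-\Lambda G_*\big).$$
Since $\kappa\Lambda=6\ell$, the choices $a=0$ and $a=\kappa m$ give (3). ∎

**Proof of Theorem 1.** By (2), $\gamma(f)\le1+C_1/q$ for an absolute $C_1$. Take $q:=\lceil C_1/\varepsilon\rceil$ and $C:=26C_1$. For small $\varepsilon_0$, the integer $q$ is large and $L\ge e^{13q}\ge8N$. All instances below have $n\le4Nm$, so $2n/L\le m$.

*From marginals to counting.* Label $V=\{1,\dots,n\}$. Then
$$\log Z=f(V)-\sum_i\log\mu(i\in S\mid1,\dots,i-1\in S).$$
Each conditional probability is at least $1/2$ by monotonicity. It is a marginal for the function $S\mapsto f(S\cup\{1,\dots,i-1\})$ on the remaining elements. We may pad this function back to $n$ elements by adding elements of constant marginal gain $\log(q-1)$. These operations preserve monotonicity, submodularity, the degree bound and (2).

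Taking medians and clipping to $[1/2,1]$, we see that $O(n\log n)$ calls to a marginalization algorithm estimate $\log Z$ within $2n/L$, with probability at least $3/4$. It therefore suffices to treat sampling, and the estimation of $\log Z$ within $m$. By (3), such an estimate gives $G_*$ within $2\kappa m$. This uses $\Phi_*$ only to precision $1/K$, and $\Phi_*$ depends only on $q$.

*(a)* There is $\delta_0>0$ such that it is NP-hard to estimate the maximum cut of an $m$-vertex graph of maximum degree three within $\delta_0m$ (Alimonti and Kann, 2000). Given such a graph with edge set $E$, let $\Gamma$ be one third of its adjacency matrix, and let
$$G(s):=\frac13\sum_{\{u,v\}\in E}s_us_v .$$
As $G$ is multilinear, its minimum is attained at a vertex of the cube. So $(G,\Gamma)$ is a coupling, and $G_*=(|E|-2\,\mathrm{maxcut})/3$. The function (1) has degree at most $8N\le L$.

An estimate of $\log Z$ gives $G_*$ within $2\kappa m$. By (3), so does the value $G(s)$ of an approximate sample, with probability at least $3/4-e^{-m}$. For small $\varepsilon_0$ we have $3\kappa<\delta_0$. A polynomial-time algorithm would then give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

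*(b)* We hide a sign vector, in the manner of Feige et al. (2011). Let $m:=\lfloor n/(2N)\rfloor$, and pad to $n$ elements as above, which adds a known constant to $\log Z$. Let all entries of $\Gamma$ equal $1/m$. For $\sigma\in\{-1,1\}^m$, define
$$G_0:=0,\qquad G_\sigma(s):=-\frac m3\Big(\frac{\sigma\cdot s}m-\frac12\Big)_+^3 .$$
With $\Gamma$ these are couplings, with minima $0$ and $-m/24$. The corresponding functions $f_0$ and $f_\sigma$ agree on every set with $\sigma\cdot s\le m/2$.

Run an algorithm that makes at most $Q$ evaluations on $f_0$, and draw $\sigma$ uniformly and independently. Let $\mathcal A$ be the event that some queried set, or the output set if there is one, has $\sigma\cdot s>m/2$. Hoeffding's inequality gives $\mathbf P(\mathcal A)\le(Q+1)e^{-m/8}$. Outside $\mathcal A$, the run on $f_\sigma$ with the same random bits is identical.

We may assume $\kappa<1/100$. An estimator of $\log Z$ is correct on both $f_0$ and $f_\sigma$ with probability at least $1/2$, and its two answers then differ. A sampler run on $f_\sigma$ outputs a set with $G_\sigma(s)<0$ with probability at least $3/4-e^{-m}\ge1/2$. In both cases $\mathbf P(\mathcal A)\ge1/2$, so $Q+1\ge e^{m/8}/2$.

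Finally, $m\ge ne^{-6q}\ge\sqrt n$. Even after division by $O(n\log n)$ for marginalization, the bound on $Q$ exceeds $e^{m/16}\ge e^{n/L}$. ∎

**Proof of Proposition 3.** Repeat the construction with $\rho:=\eta/4$, $K:=q^4$ and
$$\Psi(x,y):=h(x)+h(y)-\pi(x)-\pi(y),$$
where $\pi(0)=\pi'(0)=0$ and $\pi''(x)=(1+\eta)(1-\zeta(8q|x|))$. Now $N=q^5$ and $\Lambda=q/16$, so again $\kappa\to0$.

We have $|\pi'|\le\eta/3$. For $|x|\ge\eta$, convexity of $J$ gives
$$J+h\ge\min\{J,x^2/2\}\ge\eta|x|/3\ge\pi .$$
On $[-\eta,\eta]$ the function $J+h-\pi$ is even, and it equals $-\eta x^2/2$ for $|x|\le\eta/8$. It is therefore minimized at two points $\pm t_*$ with $\rho/2\le t_*\le\eta$. Lemma 7(ii) follows by rounding, as before.

In place of Lemma 7(i), we have $\nabla\Psi=O(\eta)$, $\Psi_{xy}=0$ and $|\Psi_{xx}|,|\Psi_{yy}|\le1+O(\eta)$. The proof of Lemma 8 then gives all its conclusions except submodularity. The two arguments for sampling in the proof of Theorem 1 apply with $q=\Theta(1/\varepsilon)$. They give degree $8q^5$ in (a), and $Q+1\ge e^{m/8}/2$ with $m=\lfloor n/(2q^5)\rfloor$ in (b). ∎

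## Appendix B. Upper bounds, proofs

**Proof of Lemma 9.** Call $i\in X$ *good* if $u_i(X-i)\le\log2$. If $i$ is good, $j\in X-i$ and $Y\subseteq X-i-j$, then (4) gives
$$H_{ij}(Y)\le u_i(Y+j)\le u_i(X-i)<1,$$
and hence $H_{ij}(Y)\le\bar M_{ij}$.

Let $A,B$ be disjoint sets of good elements, and put $R:=A\cup B$ and $O:=X\setminus R$. Write $u(A):=\sum_{i\in A}u_i(X-i)$. Write $H(A,B)$ and $\bar M(A,B)$ for the sums of $H_{ij}(X-i-j)$ and $\bar M_{ij}$ over distinct $i\in A$, $j\in B$, and likewise for other sets. Put $d:=\bar M(A,A)+\bar M(B,B)$.

Let $Y$ be obtained from $X$ by independently deleting the elements of $A$, $B$, $O$ with probabilities $x$, $y$, $o$. Set $F(x,y,o):=\mathbf E\,U(Y)$. Then
$$F_x=-\sum_{i\in A}\mathbf E\,u_i(Y-i),\qquad F_{xy}=\sum_{i\in A,\,j\in B}\mathbf E\,H_{ij}(Y-i-j),$$
and similarly for the other derivatives. So on $[0,1]^3$ all second derivatives are nonnegative, and
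$$-u(A)\le F_x\le0,\qquad F_{xx}\le\bar M(A,A),\qquad F_{yy}\le\bar M(B,B),\qquad F_{xo}\le\bar M(A,O).$$
Define the mixed difference
$$I(x,y):=F(x,y,0)-F(x,0,0)-F(0,y,0)+F(0,0,0).$$

*The smallest scale.* Let $\tau:=2^{-k}$. By stability, for every $x\in[0,\tau]$,
$$\begin{aligned}\tau\Big(\tfrac12H(A,B)-\tfrac1{128}\bar M(A,B)\Big)&\le\int_0^\tau F_{xy}(t,t,t)\,dt\le F_x(\tau,\tau,\tau)-F_x(0,0,0)\\&\le F_x(x,\tau,0)-F_x(x,0,0)+\tau\big(\bar M(A,A)+\bar M(A,O)\big).\end{aligned}$$
Averaging over $x$ and dividing by $\tau$ gives
$$\tfrac12H(A,B)\le\frac{I(\tau,\tau)}{\tau^2}+\tfrac1{128}\bar M(A,B)+\bar M(A,A)+\bar M(A,O).\tag{5}$$

*Doubling the scale.* For $t\le1/2$, the quantity $I(2t,y)-2I(t,y)$ is the difference of two second differences of $F$ in $x$. Each lies in $[0,t^2\bar M(A,A)]$. Together with the same argument in $y$, this gives
$$I(2t,2t)\ge2I(t,2t)-t^2\bar M(A,A)\ge4I(t,t)-2t^2d .$$
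So $I(t,t)/t^2$ decreases by at most $d/2$ when $t$ doubles. The bounds on $F_x$ give $I(1,1)\le u(A)$. Therefore
$$I(\tau,\tau)/\tau^2\le u(A)+kd/2 .$$

Insert this in (5) and add the same inequality with $A$ and $B$ exchanged. Since $2\bar M(A,B)\le\bar M(R,X)$, we get
$$H(A,B)\le u(R)+(k+1)d+\bar M(R,O)+\tfrac1{128}\bar M(R,X).$$
Also $H(R,X)\le2H(A,B)+d+\bar M(R,O)$. Hence
$$H(R,X)\le2u(R)+(2k+3)d+3\bar M(R,O)+\tfrac1{64}\bar M(R,X).\tag{6}$$

*From sets to vectors.* We use signed level sets, as in Trevisan (2012). Apply (6) to $A=\{i:b_i>\sqrt a\}$ and $B=\{i:b_i<-\sqrt a\}$, and integrate over $a>0$. The left side becomes the left side of the lemma. The right side becomes
$$2\sum_iu_i(X-i)b_i^2+(2k+3)\sum_{i,j:\,b_ib_j>0}\bar M_{ij}\min\{b_i^2,b_j^2\}+3\sum_{i,j}\bar M_{ij}(b_i^2-b_j^2)_++\frac1{64}\sum_{i,j}\bar M_{ij}b_i^2 .$$
To conclude, use $\min\{b_i^2,b_j^2\}\le(b_i+b_j)^2/4$ when $b_ib_j>0$, and
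$$3(b_i^2-b_j^2)_+\le6|b_i||b_i+b_j|\le\tfrac1{64}b_i^2+576(b_i+b_j)^2.\qquad∎$$

**Proof of Lemma 10.** Put $\gamma:=1+\varepsilon$, $\lambda:=\lambda(U)$ and $\delta:=\lambda+\varepsilon$. We must show that $\delta\ge c_0/k$. For distinct $i,j\notin T$, define
$$r_i:=\frac{\nu(T+i)}{\nu(T)}=\alpha e^{-u_i(T)},\qquad v_i:=1-e^{-u_i(T)},\qquad\theta_{ij}:=1-e^{-H_{ij}(T)}.$$
For quantities depending on $T$ and on one or two indices, write
$$[a_i]:=\sum_T\nu(T)\sum_{i\notin T}r_ia_i,\qquad\langle a_{ij}\rangle:=\sum_T\nu(T)\sum_{i,j\notin T}r_ir_ja_{ij}.$$
The second bracket is invariant under exchanging $i$ and $j$. Inside it we drop the indices of $\theta$, $H$, $M$ and $\bar M$. For $a_i\ge0$ we have $\langle Ma_i\rangle\le\gamma[a_i]$. Since $\nu(T+i+j)=\nu(T)r_ir_j(1-\theta_{ij})$, a set $X\sim\nu$ satisfies
$$\mathbf E\sum_{i\in X}a_i(X-i)=[a_i],\qquad\mathbf E\sum_{i,j\in X}a_{ij}(X-i-j)=\langle(1-\theta)a_{ij}\rangle.\tag{7}$$

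*The Bochner identity.* For a function $\phi$, write $g_i:=\Delta_i\phi$ and $g_{ij}:=\Delta_j\Delta_i\phi$. The form $\mathcal E(\phi)=[g_i^2]$ is the Dirichlet form of the reversible generator
$$\mathcal L\phi(X):=\sum_{i\notin X}r_i(X)g_i(X)-\sum_{i\in X}g_i(X-i)=:\mathcal B-\mathcal D .$$
By (7),
$$\begin{aligned}\mathbf E\,\mathcal B^2&=[r_ig_i^2]+\langle g_ig_j\rangle,\\ \mathbf E\,\mathcal B\mathcal D&=\langle(1-\theta)(g_i+g_{ij})g_j\rangle,\\ \mathbf E\,\mathcal D^2&=[g_i^2]+\langle(1-\theta)(g_i+g_{ij})(g_j+g_{ij})\rangle .\end{aligned}$$
Hence
$$\mathbf E(\mathcal L\phi)^2=[(1+r_i)g_i^2]+Q+\langle\theta g_ig_j\rangle,\qquad Q:=\langle(1-\theta)g_{ij}^2\rangle .$$
Choose $\phi$ with $-\mathcal L\phi=\lambda\phi$ and $[g_i^2]=1$. The left side then equals $\lambda$, so
$$Q+\gamma+\langle\theta g_ig_j\rangle\le\delta.\tag{8}$$

*Two consequences.* First, $\gamma\ge\langle Mg_i^2\rangle$, so (8) gives
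$$Q+\langle(M-\theta)g_i^2\rangle+\tfrac12\langle\theta(g_i+g_j)^2\rangle\le\delta.\tag{9}$$
All three terms are nonnegative. In particular, $\langle M(g_i+g_j)^2\rangle\le4\delta$.

Second, the inequality $2r_ir_j|g_ig_j|\le r_i^2g_i^2+r_j^2g_j^2$ gives
$$-\langle\theta g_ig_j\rangle\le\|M\|_\infty[r_ig_i^2]\le\gamma-\gamma[v_ig_i^2].$$
By (8),
$$\gamma[v_ig_i^2]\le\delta.\tag{10}$$

*Truncation.* For $i\in X$, set $b_i(X):=g_i(X-i)$ if $u_i(X-i)\le\log2$, and $b_i(X):=0$ otherwise. Inside $\langle\cdot\rangle$, the symbols $b_i,b_j$ are evaluated at $X=T+i+j$. There are two cases.

- If $u_i(T+j)\le\log2$, then $1-\theta_{ij}\ge1/2$ and $b_i-g_i=g_{ij}$.
- Otherwise $b_i=0$ and $(1-v_i)(1-\theta_{ij})<1/2$, so $v_i+\theta_{ij}>1/2$.

Entrywise $\theta\le1-e^{-M}\le2M/(2+M)$, so $M\theta\le2(M-\theta)$. With (9) and (10), this gives
$$\langle\bar M(b_i-g_i)^2\rangle\le2Q+2\langle M\theta g_i^2\rangle+2\langle Mv_ig_i^2\rangle\le6\delta.\tag{11}$$
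It follows that
$$\langle\bar Mb_i^2\rangle\le2\gamma+12\delta\le4+12\delta,\qquad\langle\bar M(b_i+b_j)^2\rangle\le3(4\delta+6\delta+6\delta)=48\delta .$$
Since $u\le2(1-e^{-u})$ on $[0,\log2]$, (7) and (10) also give $\mathbf E\sum_{i\in X}u_i(X-i)b_i(X)^2\le2\delta$.

*Conclusion.* Apply Lemma 9 to $b(X)$ and average over $X\sim\nu$ using (7):
$$\langle(1-\theta)Hb_i^2\rangle\le4\delta+48(k+577)\delta+\frac{4+12\delta}{32}=\frac18+O(k\delta).$$
We have $\theta\le\min\{H,\bar M\}$, and $1-\theta\ge1/2$ wherever $b_i\ne0$. So (8) and (11) yield
$$1-\delta\le-\langle\theta g_ig_j\rangle\le\langle\theta g_i^2\rangle\le2\langle\theta b_i^2\rangle+12\delta\le4\langle(1-\theta)Hb_i^2\rangle+12\delta\le\frac12+O(k\delta).$$
Hence $\delta\ge c_0/k$. ∎

**Proof of Theorem 2.** Take $c$ small enough that $\gamma(f)\le2$ in both parts.

Suppose first that $\alpha>1$, so that $\|M\|_\infty\le2$. The logistic function is $1/4$-Lipschitz, so the Dobrushin coefficients of the Gibbs sampler are at most $M_{ij}/4$, and their row sums are at most $1/2$. By Theorem 1 of Rebeschini and Karbasi (2015), expectations then converge at rate $e^{-1/2}$ per sweep from every initial state. Thus $\xi^n\le e^{-1/2}$ and $t_{\rm rel}\le4$.

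Assume from now on that $\alpha\le1$. One step of the Gibbs sampler has Dirichlet form
$$\frac1n\Big[\frac{g_i^2}{1+r_i}\Big]\ge\frac{\mathcal E(\phi)}{2n},$$
so $t_{\rm rel}\le2/\lambda(U)$.

*(a)* The value $H_{ij}(T)=u_i(T+j)-u_i(T)$ depends only on the at most $D$ elements $l$ with $M_{il}>0$. For $t\le1/(2D)$, none of them is deleted in $T^t$ with probability at least $1/2$. As $H_{ij}\ge0$, the function $U$ is $k$-stable with $k:=\lceil\log_2(2D)\rceil$. For small $c$ we have $c/\log D\le c_0/(2k)$, and Lemma 10 gives $\lambda(U)\ge c_0/(2k)$.

*(b)* By part (a) with $D=n$, we may assume $\varepsilon>c/\log n$. Put
$$k:=\lfloor c_0/(2\varepsilon)\rfloor,\qquad\omega:=8\cdot2^{-k/3}.$$
If $c$ is small and $\varepsilon\le c$, then $k\ge1$ and $2\omega\le e^{-c/\varepsilon}$.

*Case $\alpha\le\omega$.* Label $V=\{1,\dots,n\}$. Telescoping and Cauchy–Schwarz give
$$\operatorname{Var}_\nu\phi\le\mathbf E\big(\phi(X)-\phi(\varnothing)\big)^2\le n\,\mathbf E\sum_{i\in X}g_i\big(X\cap\{1,\dots,i-1\}\big)^2 .$$
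All ratios $r_j$ are at most $\alpha$. So for $T\subseteq\{1,\dots,i-1\}$, the event $X\cap\{1,\dots,i\}=T+i$ has probability at most $(1+\alpha)^n\nu(T+i)$. Hence $\lambda(U)\ge e^{-\omega n}/n$.

*Case $\alpha>\omega$.* Now $\|M\|_\infty\le2/\omega$, and so $M_{ij}\le(2/\omega)\bar M_{ij}$. Let
$$U_0(T):=U(T)-U(\varnothing)-\sum_{i\in T}u_i(\varnothing).$$
By (4), $0\le\Delta_iU_0\le\|M\|_\infty$. Let $T[s]$ keep each element of $T$ independently with probability $e^{-s}$, and define
$$\tilde U(T):=U(T)-U_0(T)+\omega^{-2}\int_0^{\omega^2}\mathbf E\,U_0(T[s])\,ds .$$
Its first derivatives are nonnegative, and its Hessian is
$$\tilde H_{ij}(T)=\omega^{-2}\int_0^{\omega^2}e^{-2s}\,\mathbf E\,H_{ij}(T[s])\,ds\in[0,M_{ij}].$$
So $\tilde U$ satisfies (4). Thinning twice adds the parameters, so for $a\ge0$,
$$\mathbf E\,\tilde H_{ij}(T[a])\ge\omega^{-2}\int_a^{a+\omega^2}e^{-2s}\,\mathbf E\,H_{ij}(T[s])\,ds\ge\tilde H_{ij}(T)-a\omega^{-2}M_{ij}.$$
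A deletion probability $t\le2^{-k}$ corresponds to $a\le2^{1-k}$. The error term is then at most $4\cdot2^{-k}\omega^{-3}\bar M_{ij}=\bar M_{ij}/128$. Thus $\tilde U$ is $k$-stable, and Lemma 10 gives $\lambda(\tilde U)\ge c_0/k-\varepsilon\ge\varepsilon$.

Finally,
$$0\le U-\tilde U\le\omega^2n\|M\|_\infty\le2\omega n .$$
Comparing variances and Dirichlet forms under this bounded change of density (Holley and Stroock, 1987) gives $\lambda(U)\ge\varepsilon e^{-2\omega n}$.

Since $1/\varepsilon=O(\log n)$, in both cases $t_{\rm rel}\le Cn\,e^{2\omega n}\le Cn\exp(ne^{-c/\varepsilon})$. ∎
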